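# Nearly Optimal Stochastic Contextual Linear Bandits in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits with i.i.d. contexts and show that nearly optimal exploration does not require a design matrix. We assume features in the unit ball of $\mathbb R^d$, a parameter of norm at most $S$ and subgaussian noise. The context distribution is unknown and may be arbitrarily ill conditioned. Our main result concerns compact action sets accessed through a linear optimization oracle. For every fixed $\varepsilon>0$ we obtain simple regret $\tilde{\mathcal O}((1+S)d^{1+\varepsilon}/\sqrt T)$ and, when $S$ is known, expected cumulative regret $\tilde{\mathcal O}((1+S)d^{1+\varepsilon}\sqrt T)$. The algorithms store $\mathcal O(d\log T)$ real numbers, and use at most five oracle calls and $\mathcal O(d)$ amortized arithmetic operations per round. With at most $K$ actions per context, a second method stores $\mathcal O(d\log K)$ numbers between rounds and has expected simple regret $\mathcal O((1+S)\sqrt{d\log K/T})$. For constant $S\ge1$ and $T\ge d^2$, the first two bounds are optimal up to $d^{\varepsilon}$ and logarithms, and the third is optimal up to a constant when $2\le K\le 2^d$.

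## 1 Introduction

We study the computation needed to explore a stochastic contextual linear bandit. Contexts arrive independently from an unknown distribution, and each offers a set of actions whose mean rewards are linear in $d$ known features. Under simple regret, the learner is judged by the policy it returns after $T$ rounds. Under cumulative regret, it is judged by the rewards it collects.

Liu et al. (2026) give two methods for simple regret in this model. One plays the most uncertain action and achieves $\tilde{\mathcal O}(d/\sqrt T)$, but must maximize a quadratic form over the actions. The other plays the action best aligned with a zero-mean random vector. It needs only linear optimization, and their bound for it is $\tilde{\mathcal O}(d^{3/2}/\sqrt T)$. Both maintain a $d\times d$ matrix. The authors ask whether randomized exploration can be made cheaper, and how to reduce its cost on large structured action sets. For linear rewards, we show that the cost can be brought close to that of storing and updating a single parameter vector, with almost no loss in the rate.

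We begin with finite action sets, where the argument is short. Our algorithm runs stochastic gradient descent (SGD) on the rewards, together with a shadow copy fed with pure noise. The shadow reveals where the estimate is unreliable, and a boosting step moves exploration there. After $\mathcal O(\log K)$ phases, a median prediction attains the minimax rate (Theorem 1).

For general action sets, we replace the Gaussian perturbation of Thompson sampling by a log-concave one. Its density is chosen so that the covariance between the perturbation and the observed reward equals the unknown parameter, up to a small bias. There is then no linear system to solve. A single draw costs almost the entire horizon, so we generate dependent draws along a tree. This gives nearly optimal simple regret (Theorem 2) and cumulative regret (Theorem 3).

Earlier algorithms with nearly optimal rates rely on design matrices (Abbasi-Yadkori et al., 2011; Ruan et al., 2021; Zanette et al., 2021). Gopalan (2027) recently obtained $\mathcal O(d\sqrt T)$ regret on compact action sets with one oracle call per round, so the new element here is the memory and arithmetic cost. The methods we know with nearly linear memory pay for the spectral tail of the features (Kuzborskij et al., 2019), assume eigenvalue lower bounds (Korda et al., 2015; Ding et al., 2021), require special action sets, or lose a power of $K$ or $T$. To our knowledge, ours are the first nearly optimal guarantees in nearly linear memory without these restrictions.

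There are three main technical points. First, one shadow vector per phase suffices to turn an average error bound for SGD into a bound that is uniform over actions. Second, covariances measured at successive levels of the tree telescope to the parameter, and every level has the same error scale. Third, a two-sided comparison between log-concave and Gaussian vectors controls the dependent draws in an arbitrary norm. This last step avoids the factor $\sqrt d$ that the Cauchy–Schwarz inequality would lose.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_M^2=x^\top Mx$, and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. The positive semidefinite order is $\preceq$. The symbol $\lesssim$ hides a universal constant, and $\tilde{\mathcal O}$ also hides powers of logarithms, whose degree may depend on $\varepsilon$.

### 2.2 Problem Setup

In round $t=1,\dots,T$, a context $S_t\sim\nu$ is drawn independently of the past. The learner chooses $A_t\in\mathcal A(S_t)$ and receives a reward $X_t$. The law of $X_t$ depends only on $(S_t,A_t)$, and its mean is $\phi(S_t,A_t)^\top\theta_*$. The horizon is known, while $\nu$ and $\theta_*$ are not.

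**Assumption 1.** *For each $s$, the set $\{\phi(s,a):a\in\mathcal A(s)\}$ is a nonempty compact subset of the unit ball.*

**Assumption 2.** *We have $\|\theta_*\|\le S$, and the centered rewards are $1$-subgaussian.*

For a policy $\pi$, let $\Phi(\pi)=\int\phi(s,\pi(s))\nu(ds)$. With $\pi^*$ an optimal policy, the simple regret and the expected cumulative regret are

$$\mathfrak R(\pi)=(\Phi(\pi^*)-\Phi(\pi))^\top\theta_*,\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(\phi(S_t,\pi^*(S_t))-\phi(S_t,A_t)\big)^\top\theta_*.$$

If $\hat\pi$ is greedy for a prediction $f(s,a)$, then

$$\mathfrak R(\hat\pi)\le2\int\max_a|f(s,a)-\phi(s,a)^\top\theta_*|\,\nu(ds).\tag{1}$$

An *oracle call* takes $u\in\mathbb R^d$ and returns a maximizer of $\phi(S_t,a)^\top u$, with its feature vector, for the current context only. Maximizers are assumed measurable. We count stored real numbers and elementary real operations, including scalar random draws. We do not analyze bit complexity.

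### 2.3 Log-Concave Distributions

Sums of independent log-concave vectors are log-concave. For a log-concave $X$, a seminorm $N$ and $q\ge1$, Borell's lemma gives

$$\|N(X)\|_{L^q}\lesssim q\,\mathbb EN(X).\tag{2}$$

If $X$ has density $e^{-U}$ with $U$ $\lambda$-strongly convex, then $u^\top(X-\mathbb EX)$ is subgaussian with variance proxy $\|u\|^2/\lambda$.

Given $N$, define the *width* $w(\Sigma)=\mathbb EN(\Sigma^{1/2}g)$, where $g\sim\mathcal N(0,I)$. It is monotone and subadditive in $\Sigma$. We use one deep result from convex geometry.

**Lemma 1** (Gaussian comparison). *There are universal constants $C,\alpha$ such that the following holds with $\Lambda=C\log^\alpha(d+2)\ge1$. For every seminorm $N$ and every centered log-concave $X\in\mathbb R^d$ with covariance $\Sigma\succ0$,*

$$\Lambda^{-1}w(\Sigma)\le\mathbb EN(X)\le\Lambda\,w(\Sigma).$$

The upper bound follows from Eldan & Lehec (2014) and the thin-shell bound of Klartag & Lehec (2022). The lower bound is due to Bizeul & Klartag (2025). The statement reduces to norms and $\Sigma=I$ by approximation and a linear change of variables.

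## 3 Algorithms and Results

We treat finite action sets first and oracle access second. All proofs are in the appendix.

### 3.1 Finite Action Sets

Suppose that $|\mathcal A(s)|\le K$ for all $s$. SHADOWBOOST works in $L$ phases, and phase $k$ produces an estimate $\hat\theta_k$ and a shadow $\psi_k$. The first exploration policy $p_1$ is uniform. The later ones are

$$p_{k+1}(a|s)=\frac{p_k(a|s)}2\left(1+\frac{(\phi(s,a)^\top\psi_k)^2}{Z_k(s)}\right),\qquad Z_k(s)=\sum_ap_k(a|s)(\phi(s,a)^\top\psi_k)^2,\tag{3}$$

with no change when $Z_k(s)=0$. These probabilities are recomputed from the stored shadows whenever a context arrives.

**Algorithm 1** SHADOWBOOST

1. Set $L=8\lceil\log_2(16K)\rceil$ and $n=\lfloor T/L\rfloor$. If $n=0$, return any policy.
2. For $k=1,\dots,L$:
   - Set $v_0=0$ and draw $u_0\sim\mathcal N(0,I)$.
   - For $i=1,\dots,n$, play $p_k$ and observe the feature $x_i$ and reward $X_i$. Draw $\xi_i\sim\mathcal N(0,1)$ and set
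   $$v_i=v_{i-1}+(X_i-x_i^\top v_{i-1})x_i,\qquad u_i=u_{i-1}+(\xi_i-x_i^\top u_{i-1})x_i.$$
   - Store $\hat\theta_k=\frac1n\sum_{i=0}^{n-1}v_i$ and $\psi_k=\frac1n\sum_{i=0}^{n-1}u_i$.
3. Return the policy greedy for $f(s,a)=\operatorname{median}_k\,\phi(s,a)^\top\hat\theta_k$.

The shadow is small on average. In any fixed direction, however, it is unlikely to be much smaller than the true error.

**Lemma 2** (Shadow lemma). *Condition on the history before phase $k$. Then $\mathbb E\int Z_k\,d\nu\le2d/n$, and for every fixed $x\in\mathbb R^d$ and $r>0$,*

$$\mathbb P\big(|x^\top(\hat\theta_k-\theta_*)|>r(1+S)|x^\top\psi_k|\big)\le1/r.$$

**Theorem 1** (SHADOWBOOST simple regret bound). *Under Assumptions 1 and 2, with at most $K\ge2$ actions per context,*

$$\mathbb E\,\mathfrak R(\hat\pi)\lesssim(1+S)\sqrt{d\log K/T}.$$

*The algorithm does not use $S$. It stores $\mathcal O(d\log K)$ numbers between rounds, and a round takes $\mathcal O(Kd\log K)$ operations and $\mathcal O(K)$ additional space.*

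### 3.2 Action Sets Given by an Oracle

Fix $\delta\in(0,1)$ and a sufficiently large universal constant $\mathfrak c$. Put

$$\iota=4\log(4dT/\delta),\qquad\Gamma=\iota^{\mathfrak c}\exp\big(\mathfrak c\sqrt{\log d\,\log\iota}\big).\tag{4}$$

For every $\varepsilon>0$ we have $\Gamma\le d^\varepsilon\iota^{\mathfrak c+\mathfrak c^2/(4\varepsilon)}$.

**An estimation problem.** Both regret objectives reduce to the following task. Each context $s$ defines an even, convex, $1$-Lipschitz function $h_s$ on $\mathbb R^d$ with $h_s(0)=0$. Let $h=\int h_s\,\nu(ds)$. Before seeing the context, the learner selects one of two kinds of round.

- A *value round* evaluates $h_{S_t}$ at two chosen points.
- A *measurement round* at $\psi$ returns a fresh observation $Y$. It satisfies $\mathbb E[Y|\psi]=\nabla h(\psi)^\top\theta_*$ wherever $h$ is differentiable, and $\mathbb E[|Y|^q|\psi]^{1/q}\le B\sqrt q$ for $q\ge2$, where $B=S+2$.

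The goal is to estimate $\theta_*$ in the seminorm

$$N(u)=\inf\{r>0:h(u/r)\le d\}.$$

Note that $N(u)\le\|u\|/d$ and $N(u)\le1+h(u)/d$.

Consider the densities

$$P_{\lambda,z}(\psi)\propto\exp\big(-h(\psi)-\lambda\|\psi\|^2/2+z^\top\psi\big).$$

If $P_{\lambda,z}$ has mean $m$ and covariance $C$, integration by parts gives

$$\mathbb E\nabla h(\psi)=z-\lambda m,\qquad\mathbb E\big[(\psi-m)\nabla h(\psi)^\top\big]=I-\lambda C.\tag{5}$$

Thus $\operatorname{Cov}(\psi,Y)=(I-\lambda C)\theta_*$. When $z=0$, symmetry gives $m=0$, and taking a trace gives

$$\mathbb Eh(\psi)\le\mathbb E\,\psi^\top\nabla h(\psi)\le d.\tag{6}$$

Value rounds suffice to sample from these densities.

**Lemma 3** (Sampling). *There is a universal $c_0\ge1$ such that, for $\lambda\in[1/T,1]$ and any $z$, one can sample within total variation $e^{-\iota}$ of $P_{\lambda,z}$ in at most $c_0\iota^3/\lambda$ value rounds. The sampler uses $\mathcal O(d)$ memory and $\mathcal O(d)$ operations per round.*

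**COVTREE: estimating the covariance along a tree.** A small bias requires $\lambda$ close to $1/T$, where we can afford only a few draws. Conditioning on a noisy observation of $\psi$ increases $\lambda$, and so makes further draws cheaper. We repeat this at geometrically spaced values of $\lambda$ and add the covariances observed at each level.

**Algorithm 2** COVTREE, with a budget of $T_0\le T$ rounds

1. Set $b=2\lceil\exp\sqrt{\log d\,\log\iota}\,\rceil$. Let $D$ be the largest integer with $2c_0\iota^4b^{D+1}\le T_0$. If $D<1$, return $0$.
2. Set $\lambda_k=b^{k-D}$ for $0\le k\le D$, and $\hat\theta=0$.
3. Call VISIT$(0,0)$ and return $\hat\theta$.

VISIT$(k,z)$ performs the following steps for $i=1,\dots,b$, and then returns $\frac1b\sum_iY_i$.

- Draw $\psi_i$ from $P_{\lambda_k,z}$ using Lemma 3.
- If $k+1=D$, let $Y_i$ be a measurement at $\psi_i$.
- Otherwise draw $g\sim\mathcal N(0,I)$, set $\Delta=\lambda_{k+1}-\lambda_k$, and let $Y_i=\text{VISIT}(k+1,\ z+\Delta\psi_i+\sqrt\Delta\,g)$.
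- If $i$ is even, add $b^{-(k+1)}(\psi_i-\psi_{i-1})(Y_i-Y_{i-1})$ to $\hat\theta$.

Each level uses at most $c_0\iota^3b^{D+1}$ value rounds, and there are $b^D$ measurements. Since $D\le\iota$, the budget is respected. Each open call holds a constant number of vectors, so the memory is $\mathcal O(d\log T)$.

The next two lemmas concern the process with exact draws. Let $\bar C_k$ be the average covariance of the $b^k$ distributions used at level $k<D$. Let $\mathcal G_k$ be generated by the arguments $z$ at levels $0,\dots,k$. Write $\hat\theta=\sum_{k=1}^DH_k$, where $H_k$ collects the terms with weight $b^{-k}$.

**Lemma 4** (Telescoping). *Set $F_k=\lambda_k\bar C_k$ for $k<D$ and $F_D=I$. For $1\le k\le D$,*

$$\mathbb E[H_k|\mathcal G_{k-1}]=\big(\mathbb E[F_k|\mathcal G_{k-1}]-F_{k-1}\big)\theta_*.$$

The error of $H_k$ is governed by $w(\bar C_{k-1})$. Although $\mathbb E\bar C_k\preceq\bar C_0$, the early levels have fewer than $d$ nodes, too few for matrix concentration. The following lemma is the central step.

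**Lemma 5** (Width along the tree). *For $q\ge1$ and $1\le k<D$,*

$$\|w(\bar C_k)\|_{L^q}\lesssim q\Lambda^2\,\|w(\bar C_{k-1})\|_{L^q}.\tag{7}$$

*Moreover, for a universal $c_1$ and every $0\le k<D$,*

$$\|w(\bar C_k)\|_{L^{2\iota}}\le W:=\iota^{c_1}\exp\big(c_1\sqrt{\log d\,\log\iota}\big).$$

The loss in (7) does not depend on $b$. This lets us use a wide tree, which reaches $d$ nodes after few levels.

**Proposition 1.** *With probability at least $1-\delta$, COVTREE returns $\hat\theta$ with $N(\hat\theta-\theta_*)\le B\Gamma/\sqrt{T_0}$.*

**Simple regret.** Take $h_s(\psi)=\max_a|\phi(s,a)^\top\psi|$. To measure at $\psi$, play a maximizing action $a$ and report $Y=\sigma X_t$, where $\sigma$ is the sign of $\phi(S_t,a)^\top\psi$. This is the action rule of Liu et al. (2026), with a different law for $\psi$. In other rounds play any action. Run COVTREE with $T_0=T$ and return the policy greedy for $\hat\theta$.

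**Theorem 2** (COVTREE simple regret bound). *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\mathfrak R(\hat\pi)\le2(S+2)\,\Gamma\,d/\sqrt T.$$

*The algorithm does not use $S$. It stores $\mathcal O(d\log(2T))$ numbers, and uses at most four oracle calls and $\mathcal O(d)$ amortized operations per round.*

**Cumulative regret.** Use epochs $j=0,1,\dots$ of length $2^j$, stopping at round $T$. Set

$$\delta=1/(2T^2),\qquad\rho_j=B\Gamma2^{-j/2},\qquad\beta_j=1/(8\rho_j),\qquad\theta_0=0.$$

Let $\pi_j$ be greedy for $\theta_j$. Epoch $j$ obtains $\theta_{j+1}$ by running COVTREE with $T_0=2^j$ and

$$h_s(\psi)=\max_{a\in\mathcal A(s),\ \sigma=\pm1}\tfrac12\big(\phi(s,a)-\phi(s,\pi_j(s))\big)^\top(\sigma\psi+\beta_j\theta_j).\tag{8}$$

To measure at $\psi$, find a maximizer $(a,\sigma)$ and flip a fair coin. On heads, play $a$ and report $\sigma X_t$. On tails, play $\pi_j(S_t)$ and report $-\sigma X_t$. In all other rounds play $\pi_j(S_t)$.

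**Theorem 3** (Cumulative regret bound). *Under Assumptions 1 and 2, with $S$ known and $\delta=1/(2T^2)$ in (4),*

$$\mathrm{Reg}_T\lesssim(1+S)\,\Gamma\,d\sqrt T.$$

*The algorithm stores $\mathcal O(d\log(2T))$ numbers, and uses at most five oracle calls and $\mathcal O(d)$ amortized operations per round.*

Appendix E.2 recalls the lower bounds against which these theorems should be compared. They hold without any computational restriction.

## 4 Conclusions

With i.i.d. contexts and a parameter of bounded norm, logarithmically many vectors suffice for nearly optimal exploration in linear bandits, even when the actions are available only through an oracle. The results are theoretical: the constants are large and we report no experiments. It remains open whether $\Gamma$ can be made polylogarithmic. Our bounds are also linear in $S$, a dependence that algorithms with quadratic memory can improve. Finally, we do not treat the logistic model, because the covariance identity behind COVTREE uses linearity of the rewards.

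## A More Related Work

Averaged SGD has prediction error $\mathcal O(d/n)$ without a conditioning assumption (Bach & Moulines, 2013). The first half of Lemma 2 is a version of this fact. With uniform exploration it gives simple regret of order $\sqrt{Kd/T}$, and Theorem 1 replaces $K$ by $\log K$. Update (3) is related to the multiplicative, sketched John ellipsoid iteration of Cohen et al. (2019). Median aggregation follows boosting for regression (Kégl, 2003), and fitting artificial noise to represent uncertainty is familiar from ensemble sampling (Lu & Van Roy, 2017).

Averaging action sets over contexts appears in Hanna et al. (2023). Wei (2026) studies oracle-based perturbation methods after a linear normalization of the action set. A path in our tree is a discrete stochastic localization process (Eldan, 2013), and the allocation of draws follows multilevel Monte Carlo (Giles, 2008). Lemma 3 is essentially due to Gopi et al. (2022), building on Lee et al. (2021); we prove it to make the memory use explicit. The epoch induction in Appendix D.2 follows the pattern of Simchi-Levi & Xu (2022).

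## B Regret Analysis of SHADOWBOOST (Theorem 1)

### B.1 Proof of Lemma 2

Within the phase, the $x_i$ are i.i.d. Put $M=\mathbb Ex_ix_i^\top\preceq I$. Since $(I-x_ix_i^\top)^2\preceq I-x_ix_i^\top$, induction gives

$$\mathbb Eu_iu_i^\top\preceq\mathbb E(I-x_ix_i^\top)^2+M\preceq I.$$

For $j\ge i$ we have $\mathbb E[u_j|u_i]=(I-M)^{j-i}u_i$. Hence

$$n^2\,\mathbb E\|\psi_k\|_M^2\le2\sum_{i<n}\mathbb E\,u_i^\top M\sum_{j=i}^{n-1}(I-M)^{j-i}u_i=2\sum_{i<n}\mathbb E\,u_i^\top\big(I-(I-M)^{n-i}\big)u_i\le2nd.$$

Since $\int Z_k\,d\nu=\|\psi_k\|_M^2$, the first claim follows.

Now condition also on all contexts and actions of the phase. They do not depend on its rewards, so the reward noises $\epsilon_i$ remain independent and centered, with variance at most one. By linearity, there are a matrix $R$ and vectors $r_i$, determined by the features, such that

$$\hat\theta_k-\theta_*=-R\theta_*+\sum_i\epsilon_ir_i,\qquad\psi_k=Ru_0+\sum_i\xi_ir_i.$$

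Thus $x^\top\psi_k$ is centered Gaussian with variance $\tau^2=\|R^\top x\|^2+\sum_i(x^\top r_i)^2$. It is independent of $e=x^\top(\hat\theta_k-\theta_*)$, and $\mathbb E|e|\le(1+S)\tau$. If $\tau=0$, then $e=0$. Otherwise apply $\mathbb P(|x^\top\psi_k|<y)\le y/\tau$ with $y=|e|/(r(1+S))$ and take expectations. ∎

### B.2 Proof of the Regret Bound

If $n=0$, the bound follows from $\mathfrak R\le2S$. Otherwise fix $s$ and put $\bar Z=\frac1L\sum_kZ_k(s)$. For an action $a$, write $e_k=\phi(s,a)^\top(\hat\theta_k-\theta_*)$ and $y_k=\phi(s,a)^\top\psi_k$. We discard three sets of phases.

1. Suppose $y_k^2>2^{16}Z_k(s)$ in $J$ phases. Then (3) gives $1\ge p_{L+1}(a|s)\ge K^{-1}2^{-L}2^{16J}$. As $K\le2^L$, we get $J\le L/8$.
2. At most $L/8$ phases have $Z_k(s)>8\bar Z$.
3. Let $U$ be the smallest $r\ge0$ such that, for every action, fewer than $L/8$ phases have $|e_k|>r(1+S)|y_k|$. Discard the phases in which this inequality holds with $r=U$.

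Apply Lemma 2 phase by phase, with a union bound over actions and sets of $L/8$ phases. This gives

$$\mathbb P(U>r)\le K2^Lr^{-L/8}\le(2^{16}/r)^{L/8}.$$

Since $L/8\ge4$, we have $\mathbb EU^2\lesssim1$.

For each action, more than half of the phases remain, and in them $|e_k|\lesssim(1+S)U\sqrt{\bar Z}$. The median error obeys the same bound. By (1), Cauchy–Schwarz and Lemma 2,

$$\mathbb E\,\mathfrak R(\hat\pi)\lesssim(1+S)\Big(\mathbb E\int\bar Z\,d\nu\Big)^{1/2}\lesssim(1+S)\sqrt{d/n}.$$

Finally, $n\ge T/(2L)$ and $L\lesssim\log K$. ∎

## C Analysis of COVTREE (Proposition 1)

If $D<1$, then $T_0<2c_0\iota^4b^2\le\Gamma^2$ and $N(\theta_*)\le B$, so the claim holds. Assume $D\ge1$ and put $n=b^D$.

There are at most $2n\le T$ draws. By Lemma 3, the actual process is within total variation $Te^{-\iota}\le\delta/2$ of the process with exact draws. We analyze the latter.

A node $v$ at level $k<D$ has an argument $z_v$ and a law $P_v=P_{\lambda_k,z_v}$, with mean $m_v$ and covariance $C_v$. Each child $u$ of $v$ has a draw $\psi_u\sim P_v$ and a returned value $Y_u$. Write $\zeta_u=\psi_u-m_v$. The leaves are at level $D$.

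Let $u$ be a child of $v$ at level $k<D$, and put $\Delta=\lambda_k-\lambda_{k-1}$. The density of $\psi_u$ given $(z_v,z_u)$ is proportional to

$$P_v(\psi)\exp\big(-\|z_u-z_v-\Delta\psi\|^2/(2\Delta)\big),$$

and therefore equals $P_u$. We will use three consequences of the construction.

- **(a)** Given $\mathcal G_{k-1}$, the level-$k$ draws are independent, each with the law of its parent. The subtrees attached to them are also independent of each other.
- **(b)** For $k<D$, given $\mathcal G_k$, the same draws are independent, and $\psi_u$ has law $P_u$.
- **(c)** Every draw has marginal law $P_{\lambda_0,0}$.

### C.1 Proof of Lemma 4

For $v$ at level $k<D$, use (5) to define

$$y_v=\mathbb E_{P_v}\nabla h^\top\theta_*=(z_v-\lambda_km_v)^\top\theta_*.$$

For a leaf put $y_u=Y_u$. The law of an internal child averages to the law of its parent, so $\mathbb E[y_u|z_v]=y_v$ for every child $u$ of $v$. By backward induction, $\mathbb E[Y_u|z_u]=y_u$ at internal nodes.

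Let $u$ be a child of $v$ at level $k<D$, and condition on $z_v$. The subtree below $u$ depends on $\psi_u$ only through $z_u$. Therefore

$$\operatorname{Cov}(\psi_u,Y_u)=\operatorname{Cov}(\psi_u,z_u-\lambda_km_u)\theta_*=\big(\Delta C_v-\lambda_k(C_v-\mathbb EC_u)\big)\theta_*=(\lambda_k\mathbb EC_u-\lambda_{k-1}C_v)\theta_*.$$

The middle step uses $m_u=\mathbb E[\psi_u|z_u]$ and the law of total covariance. For a leaf, (5) gives $\operatorname{Cov}(\psi_u,Y_u)=(I-\lambda_{D-1}C_v)\theta_*$.

Each of the $b^k/2$ sibling pairs contributes twice this covariance in expectation. Summing with weight $b^{-k}$ proves the lemma. ∎

### C.2 Proof of Lemma 5

**One level.** Sum over the nodes at level $k$ to form $X=\sum_u\zeta_u$ and $X'=\sum_u(\psi_u-m_u)$.

By (a), given $\mathcal G_{k-1}$, the vector $X$ is centered and log-concave, with covariance $b^k\bar C_{k-1}$. The upper bound in Lemma 1 and (2) give

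$$\|N(X)\|_{L^q}\lesssim q\Lambda\,b^{k/2}\|w(\bar C_{k-1})\|_{L^q}.\tag{9}$$

By (b), given $\mathcal G_k$, the vector $X'$ is centered and log-concave, with covariance $b^k\bar C_k$. Also $X'=X-\mathbb E[X|\mathcal G_k]$. The lower bound in Lemma 1 and Jensen's inequality give

$$b^{k/2}w(\bar C_k)\le\Lambda\,\mathbb E[N(X')|\mathcal G_k]\le2\Lambda\,\mathbb E[N(X)|\mathcal G_k].$$

Taking $L^q$ norms and applying (9) proves (7).

**Early levels.** At the root, (6) gives $\mathbb EN(\psi)\le2$, so $w(\bar C_0)\le2\Lambda$. Put

$$k_*=\lceil\log_bd\rceil\le1+\sqrt{\log d/\log\iota}.$$

Iterate (7) with $q=4\iota$, using $\Lambda\lesssim\iota^\alpha$. For a universal $c$ and all $k\le\min(k_*,D-1)$,

$$\|w(\bar C_k)\|_{L^{4\iota}}\le\iota^{c(k_*+1)}\le\iota^{2c}\exp\big(c\sqrt{\log d\,\log\iota}\big).\tag{10}$$

**Later levels.** Let $k_*<k<D$ and $q=2\iota$. We use the matrix Rosenthal inequality (Chen, Gittens & Tropp, 2012, Theorem A.1). For independent positive semidefinite $d\times d$ matrices $M_v$ and $q\ge2\log(d+2)$, it gives

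$$\Big\|\,\big\|\textstyle\sum_vM_v\big\|\,\Big\|_{L^q}\lesssim\big\|\sum_v\mathbb EM_v\big\|+q\,\big\|\max_v\|M_v\|\big\|_{L^q}.$$

Set $\Sigma=\bar C_{k_*}+\bar C_0$. For $v$ at level $k_*$, define

$$M_v=b^{-k}\sum_{u\text{ below }v\text{ at level }k}\Sigma^{-1/2}C_u\Sigma^{-1/2}.$$

Given $\mathcal G_{k_*}$, these matrices are independent. Their conditional means sum to at most $I$, by the law of total covariance. Since $b^{k_*}\ge d$, we also have $\|M_v\|\le R/d$, where $R$ is the maximum of $\operatorname{tr}(\bar C_0^{-1}C_u)$ over level $k$.

By (b),

$$\operatorname{tr}(\bar C_0^{-1}C_u)\le\mathbb E\big[\|\psi_u\|^2_{\bar C_0^{-1}}\,\big|\,\mathcal G_k\big].$$

By (c) and (2), the right side has $L^q$ norm $\lesssim q^2d$. Hence $\|R\|_{L^q}\lesssim T^{1/q}q^2d\lesssim q^2d$.

Apply the Rosenthal inequality conditionally and integrate. It follows that $\tau=\|\sum_vM_v\|$ satisfies $\|\tau\|_{L^q}\lesssim q^3$. As $\bar C_k\preceq\tau\Sigma$,

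$$w(\bar C_k)\le\sqrt\tau\,\big(w(\bar C_{k_*})+w(\bar C_0)\big).$$

Hölder's inequality and (10) finish the proof. ∎

### C.3 Size of the Scalar Factors

For a child $u$ of $v$ at level $k<D$, the definition of $z_u$ gives

$$y_u-y_v=\big(\sqrt\Delta\,g+\lambda_k(\psi_u-m_u)-\lambda_{k-1}(\psi_u-m_v)\big)^\top\theta_*.$$

By strong log-concavity, each of the three terms is centered and subgaussian at scale $B\sqrt{\lambda_k}$, given $z_v$. Thus $y_u-y_v$ is conditionally centered and subgaussian at scale $\mathcal O(B\sqrt{\lambda_k})$. This also holds for leaves, by the moment assumption on measurements and $\lambda_D=1$.

The value $Y_u$ is the average of the leaves under $u$. Consequently

$$Y_u-y_v=\sum_{j=k}^Db^{-(j-k)}\sum_{u'}\big(y_{u'}-y_{\mathrm{parent}(u')}\big),$$

where $u'$ ranges over the level-$j$ nodes in the subtree of $u$. Given $\mathcal G_{j-1}$, the terms of the inner sum are independent. Their average therefore has subgaussian scale $\mathcal O(B\sqrt{\lambda_j/b^{j-k}})=\mathcal O(B\sqrt{\lambda_k})$.

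Taking a maximum over at most $T$ variables costs only a constant in $L^{2\iota}$. Using $D\le\iota$, we obtain

$$\Big\|\max_{\text{pairs }(u,u')}|Y_u-Y_{u'}|\Big\|_{L^{2\iota}}\lesssim B\iota^{3/2}\sqrt{\lambda_k},\qquad\Big\|\max_u\lambda_k|(\psi_u-m_u)^\top\theta_*|\Big\|_{L^{2\iota}}\lesssim B\sqrt{\iota\lambda_k}.\tag{11}$$

Both maxima are over level $k$, with $k<D$ in the second.

### C.4 Proof of Proposition 1

Lemma 4 gives

$$\hat\theta-\theta_*=-F_0\theta_*+\sum_{k=1}^D\big(H_k-\mathbb E[H_k|\mathcal G_{k-1}]\big)-\sum_{k=1}^{D-1}\big(F_k-\mathbb E[F_k|\mathcal G_{k-1}]\big)\theta_*.\tag{12}$$

For the first term, let $\psi\sim P_{\lambda_0,0}$. Then

$$N(F_0\theta_*)\le\lambda_0\,\mathbb E\big[N(\psi)|\psi^\top\theta_*|\big]\lesssim B\sqrt{\lambda_0}=B/\sqrt n.$$

For the last sum, define

$$Q_k=b^{-k}\sum_{u\text{ at level }k}\zeta_u\,\lambda_k(\psi_u-m_u)^\top\theta_*.$$

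By (b), $\mathbb E[Q_k|\mathcal G_k]=F_k\theta_*$. By Jensen's inequality, it suffices to bound $Q_k-\mathbb E[Q_k|\mathcal G_{k-1}]$ in place of the $k$-th term.

Both $H_k$ and $Q_k$ have the form $Z=b^{-k}\sum_i\omega_iU_i$, with scalars $\omega_i$ and with the pairs $(\omega_i,U_i)$ independent given $\mathcal G_{k-1}$. For $H_k$, the vectors $U_i$ are the sibling differences $\zeta_u-\zeta_{u'}$. For $Q_k$, they are the $\zeta_u$.

Let $\sigma_i$ be independent random signs. Apply conditional symmetrization, then the contraction principle with all $(\omega_i,U_i)$ fixed, and then Hölder's inequality. This gives

$$\big\|N(Z-\mathbb E[Z|\mathcal G_{k-1}])\big\|_{L^\iota}\le2b^{-k}\,\big\|\max_i|\omega_i|\big\|_{L^{2\iota}}\,\Big\|N\Big(\sum_i\sigma_iU_i\Big)\Big\|_{L^{2\iota}}.$$

No independence between $\omega_i$ and $U_i$ is needed here.

Given the signs and $\mathcal G_{k-1}$, the vector $\sum_i\sigma_iU_i$ is centered and log-concave. In both cases its covariance is $b^k\bar C_{k-1}$. As in (9), Lemma 5 bounds the last factor by a constant times $\iota\Lambda b^{k/2}W$. By (11), the whole expression is at most a constant times

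$$B\iota^{5/2}\Lambda W\sqrt{\lambda_k/b^k}=B\iota^{5/2}\Lambda W/\sqrt n.$$

Summing in (12) gives $\|N(\hat\theta-\theta_*)\|_{L^\iota}\lesssim B\iota^{7/2}\Lambda W/\sqrt n$. By Markov's inequality, the error exceeds $e$ times its $L^\iota$ norm with probability at most $e^{-\iota}\le\delta/2$. Finally, maximality of $D$ gives $n>T_0/(2c_0\iota^4b^2)$. The proposition follows for large enough $\mathfrak c$. ∎

## D Regret Analysis with an Oracle (Theorems 2 and 3)

### D.1 Proof of Theorem 2

The signed feature $\sigma\phi(s,a)$ is a subgradient of $h_s$ at $\psi$. Its average over $s$ is a subgradient of $h$, so the measurement has the required mean. Its $L^q$ norm is at most $S+2\sqrt q\le B\sqrt q$.

Here $h$ is a seminorm, so $N=h/d$. By (1),

$$\mathfrak R(\hat\pi)\le2h(\hat\theta-\theta_*)=2dN(\hat\theta-\theta_*),$$

and Proposition 1 applies. One evaluation of $h_s$ takes two oracle calls. ∎

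### D.2 Proof of Theorem 3

The function (8) is even, convex and $1$-Lipschitz. It vanishes at zero because $\pi_j$ is greedy for $\theta_j$. Given the context, the measurement has mean $\frac\sigma2(\phi(s,a)-\phi(s,\pi_j(s)))^\top\theta_*$, which is a subgradient of $h_s$ applied to $\theta_*$. Hence Proposition 1 applies in every epoch. A value round needs one oracle call for $\pi_j(s)$ and four for the two evaluations.

Call epoch $j$ *successful* if $N(\theta_{j+1}-\theta_*)\le\rho_j$, where $N$ is the seminorm of that epoch. Define the estimated gap

$$G_j(\pi)=(\Phi(\pi_j)-\Phi(\pi))^\top\theta_j\ge0.$$

**Estimated gaps track true gaps.** We claim that, if all epochs before $j$ are successful, then

$$|G_j(\pi)-\mathfrak R(\pi)|\le\tfrac12\mathfrak R(\pi)+40d\rho_j\quad\text{for every }\pi.\tag{13}$$

For $j=0$ this follows from $G_0=0$ and $\mathfrak R\le2S$.

Suppose that (13) holds and epoch $j$ is successful. With $e=\theta_{j+1}-\theta_*$, we have $h(e/\rho_j)\le d$. Substituting $a=\pi(s)$ in (8) gives

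$$|(\Phi(\pi)-\Phi(\pi_j))^\top e|\le2d\rho_j+G_j(\pi)/8.$$

Put $E(\pi)=(\Phi(\pi)-\Phi(\pi^*))^\top e$. Apply the last inequality to $\pi$ and $\pi^*$, and then use (13):

$$|E(\pi)|\le\tfrac3{16}\mathfrak R(\pi)+14d\rho_j.$$

It follows that $M=\sup_\pi\{E(\pi)-\mathfrak R(\pi)\}$ lies in $[0,14d\rho_j]$. Since $G_{j+1}(\pi)=M+\mathfrak R(\pi)-E(\pi)$,

$$|G_{j+1}(\pi)-\mathfrak R(\pi)|\le\tfrac3{16}\mathfrak R(\pi)+28d\rho_j.$$

As $28\rho_j\le40\rho_{j+1}$, the induction is complete.

**Cost of an epoch.** By (13), $\mathfrak R(\pi)\le2G_j(\pi)+80d\rho_j$. In particular, playing $\pi_j$ costs at most $80d\rho_j$ in expectation.

Let $\pi_\psi$ choose the maximizing action in (8). Wherever $h$ is differentiable,

$$\psi^\top\nabla h(\psi)=h(\psi)+\beta_jG_j(\pi_\psi)/2.$$

With exact draws, (c), (6) and $h\ge0$ give $\mathbb EG_j(\pi_\psi)\le2d/\beta_j=16d\rho_j$. Approximate sampling changes the expected regret of a round by at most $2S\delta$. So, if the earlier epochs were successful, each round of epoch $j$ costs at most $112d\rho_j+2S\delta$ in expectation.

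Some earlier epoch fails with probability at most $j\delta$, and no round costs more than $2S$. Therefore

$$\mathrm{Reg}_T\le112\,d\sum_{j\le\log_2T}2^j\rho_j+2ST(1+\log_2T)\delta\lesssim B\Gamma d\sqrt T.\qquad∎$$

## E Technical Lemmas

### E.1 Proof of Lemma 3

Let $\eta=1/(c\iota)$ for a large universal $c$. Start from $\psi\sim\mathcal N(z/\lambda,I/\lambda)$. Repeatedly draw $y\sim\mathcal N(\psi,\eta I)$ and replace $\psi$ by a draw from the density proportional to $e^{-h}q_y$, where

$$q_y=\mathcal N\left(\frac{z+y/\eta}{\lambda+1/\eta},\ \frac I{\lambda+1/\eta}\right).$$

This is the proximal sampler. For a $\lambda$-strongly log-concave target, $J$ exact steps reduce the Kullback–Leibler divergence to the target by a factor of at least $(1+\lambda\eta)^{2J}$ (Chen et al., 2022, Theorem 3). The initial divergence is $\log\mathbb Ee^{-(h-\mathbb Eh)}\le1/(2\lambda)\le e^\iota$, by Gaussian concentration. By Pinsker's inequality, $J=\lceil5\iota/(\lambda\eta)\rceil$ steps leave total variation at most $e^{-2\iota}$.

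We implement a step by repeating the following trial until it accepts.

1. Draw $u,u'$ independently from $q_y$, and draw $M\sim\mathrm{Poisson}(2)$. Write $\Delta_s=h_s(u')-h_s(u)$, and let $\tilde\Delta_s$ be its clipping to $[-1,1]$.
2. For each of $M$ fresh contexts $s$, flip a coin with success probability $(1+\tilde\Delta_s)/2$.
3. Accept $u$ if all coins succeed.

Let $\Delta$ and $\tilde\Delta$ be the $\nu$-averages of $\Delta_s$ and $\tilde\Delta_s$. Given $(u,u')$, the acceptance probability is $e^{\tilde\Delta-1}$. By symmetry $\mathbb E\tilde\Delta=\mathbb E\Delta=0$, so a trial accepts with probability at least $1/e$.

Weighting $(u,u')$ by $e^\Delta$ would give exactly the desired marginal for $u$. Both $\mathbb Ee^\Delta$ and $\mathbb Ee^{\tilde\Delta}$ are at least one. The total variation error of a step is therefore at most

$$\mathbb E|e^\Delta-e^{\tilde\Delta}|\le\mathbb E\Big[e^{1+|\Delta|}\int(|\Delta_s|-1)_+\,\nu(ds)\Big]\lesssim e^{-1/(8\eta)}.$$

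The last inequality uses Cauchy–Schwarz and the fact that $\Delta$ and every $\Delta_s$ are centered $\sqrt{2\eta}$-Lipschitz functions of a standard Gaussian vector.

The number of contexts used in a step has an exponential tail with universal constants. Allot $c'\iota$ rounds to each step, and return an arbitrary point if they run out. Since $J\le6c\iota^2T$, sufficiently large $c$ and $c'$ make the sum of all errors at most $e^{-\iota}$. The total number of rounds is $\mathcal O(\iota^3/\lambda)$, and only a constant number of vectors is stored. ∎

### E.2 The Standard Lower Bound

For completeness we recall Assouad's argument. Let $S\ge1$, $T\ge d^2$ and $K\ge2$. Put $k=\min(d,\lfloor\log_2K\rfloor)$ and $d'=k\lfloor d/k\rfloor\ge d/2$.

A context selects uniformly one of $d'/k$ disjoint blocks of $k$ coordinates. Its actions are $\{\pm k^{-1/2}\}^k$ on that block. The noise is standard Gaussian, and $\theta_*$ is uniform on $\{\pm\gamma\}^{d'}$ with $\gamma^2=d'/(4T)$. Thus $\|\theta_*\|\le1$.

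Flipping one coordinate changes the law of the history by a divergence of $2T\gamma^2/d'=1/2$. By Pinsker's inequality, the returned policy gets each sign wrong with probability at least $1/4$. Each wrong sign costs $2\gamma\sqrt k/d'$. Hence every learner has, on some instance,

$$\mathbb E\,\mathfrak R(\hat\pi)\ge\tfrac14\sqrt{kd'/T}.$$

This has order $\sqrt{d\log K/T}$ for $K\le2^d$, and order $d/\sqrt T$ for $K=2^d$. Returning the policy used in a uniformly random round turns the latter into the cumulative lower bound $\Omega(d\sqrt T)$.
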